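# APPROXIMATELY COUNTING THE BASES OF A REGULAR MATROID THAT ARE NOT BASES OF A BINARY MATROID

Claude

*Autonomous unpublished manuscript*

Let $M$ be a regular matroid and $N$ a binary matroid of the same rank on the same set. We give a fully polynomial randomized approximation scheme for the number of bases of $M$ that are *not* bases of $N$. This covers the spanning trees of one graph that are not spanning trees of another, and the linearly dependent colourful sets of $d$ colours in $\mathbb F_2^d$. Such sets may be exponentially rare. We show that their number is nevertheless determined, up to a polynomial factor, by polynomially many counts of common bases built from one random basis of $M$. More generally, over $\mathbb Q$ or a fixed finite field, we approximate the number of column bases of a matrix representing a regular matroid on which a second matrix has a different determinant. As an application, we classify the $(w_1,w_2)$-Matroid-Basis-Nonbasis hierarchy of Bárány and Onn for regular matroids, with respect to decision, search and approximate counting.

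**1. Introduction.** Kirchhoff's *matrix-tree theorem* expresses the number of spanning trees of a graph as a determinant. Given a second graph whose edges carry the same labels, one may ask how many of these trees fail to be spanning trees there. This is a case of the following problem of Bárány and Onn (1997).

**Matroid basis-nonbasis problem.** Fix $w=(w_1,w_2)$. The input consists of $w_1+w_2$ matroids of rank $d$ on a common $n$-set. A *$w$-set* is a $d$-subset that is a basis in each of the first $w_1$ matroids and in none of the others.

- **Decide** whether there is a $w$-set.
- **Find** one, if there is.
- **Count** the $w$-sets.

Their motivating example has $w=(1,1)$. Given *colours* $S_1,\dots,S_d$ of vectors in $d$-space, a *colourful set* takes one vector from each colour. The linearly dependent colourful sets are the bases of a partition matroid that are nonbases of a linear matroid. Bárány and Onn proved that over $\mathbb Q$ it is $\mathcal{NP}$-complete to decide whether one exists. They also proved that counting them is $\#P$-complete, by a reduction that works over every field. They suggested studying other fields and special classes of matroids, and did not consider approximate counting.

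A *fully polynomial randomized approximation scheme* (FPRAS) returns, with probability at least $3/4$, an estimate of relative error at most $\epsilon$, in time polynomial in the input size and $1/\epsilon$. We ask when the $w$-sets admit one.

The levels with $w_2=0$ are understood. Feder and Mihail (1992) gave an FPRAS for the bases of a balanced matroid, and Anari, Liu, Oveis Gharan and Vinzant (2019) for those of any matroid. Recently OpenAI (2026) and Chen and Liu (2026) obtained an FPRAS for the common bases of two matroids, which is the level $(2,0)$.

Subtracting one such estimate from another does not settle the level $(1,1)$. For example, let $S_i=\{\mathbf e_i,\mathbf e_i+\mathbf e_{i+1}\}\subset\mathbb F_2^d$, with indices modulo $d$. Exactly one of the $2^d$ colourful sets is dependent. A similar gap separates network reliability from unreliability, for which Karger (1999) gave an FPRAS.

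The closest work on the level $(1,1)$ concerns decision. Lucas (1975) described the pairs of binary matroids with no $(1,1)$-set, and Bérczi and Schwarcz (2020) studied the colourful case. Chatterjee, Ghosh, Gurjar and Raj (2024) decide whether two matrices have the same principal minors. We know of no earlier relative approximation of the number of $(1,1)$-sets, even for two graphs.

In §2 we set up notation and derive an inequality for common bases. In §§3 and 4 we compare the number we want with a quantity that can be estimated. The algorithm is in §5, and the hierarchy is classified in §6. The results are as follows, where $\mathbb F$ is $\mathbb Q$ or a fixed finite field.

- **Theorem 5.1.** Let $A,V$ be $d\times n$ matrices over $\mathbb F$, where $A$ has rank $d$ and represents a regular matroid. There is an FPRAS for the number of column bases $B$ of $A$ with $\det V_B\ne\det A_B$.

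- **Corollary 5.2.** There is an FPRAS for the number of bases of a regular matroid that are not bases of a binary matroid of the same rank. There is also one for the number of linearly dependent colourful sets of $d$ colours in $\mathbb F_2^d$.

- **Theorem 6.4.** For regular matroids and fixed $w$, the complexity is given by the table below. "Tractable" means that decision and search take polynomial time and counting has an FPRAS. The other entries refer to decision and hold already for graphic matroids.

| | $w_2=0$ | $w_2=1$ | $w_2\ge2$ |
|---|---|---|---|
| $w_1=0$ | tractable | tractable | tractable |
| $w_1=1$ | tractable | tractable | $\mathcal{NP}$-complete |
| $w_1=2$ | tractable | $\mathcal{NP}$-complete | $\mathcal{NP}$-complete |
| $w_1\ge3$ | $\mathcal{NP}$-complete | $\mathcal{NP}$-complete | $\mathcal{NP}$-complete |

Some restriction on the second matroid in Corollary 5.2 is needed. By the hardness result quoted above, allowing matroids represented over $\mathbb Q$ would give $\mathcal{NP}=\mathcal{RP}$.

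The idea behind Theorem 5.1 is to draw a random basis of $A$ and apply its fundamental linear dependencies to the columns of $V$. The resulting *residual vectors* measure how $V$ fails to obey the dependencies of $A$. Requiring a residual vector to complete a set of columns of $V$ to a basis is a matroid condition, so such events can be counted with the FPRAS for common bases. The work is to show that suitable events of this kind are neither much more nor much less frequent than the bases we want.

Regularity enters only through negative association. We do not know whether it can be dropped, which is all that is missing from the table for binary matroids.

**QUESTION 1.1.** Is there an FPRAS for the number of bases of one binary matroid that are not bases of another?

**2. Residual vectors and a three-term inequality.** Until the end of §5, $A$ and $V$ are as in Theorem 5.1. Their columns $a_e$ and $v_e$ are indexed by an ordered set $E$ of size $n$. Let $M$ be the matroid of $A$, with closure operator $\operatorname{cl}$ and set of bases $\mathcal B$. The words basis, circuit and independent set refer to $M$ unless another matroid is named.

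Call a basis $B$ *good* if $\det V_B=\det A_B$, and *bad* otherwise. Let $\beta=|\mathcal B|$, and let $\nu$ be the number of bad bases. For disjoint $S,R\subseteq E$, the *face* $\mathcal B(S,R)$ consists of the bases that contain $S$ and avoid $R$.

We use four known results.

**THEOREM 2.1** (OpenAI 2026; Chen and Liu 2026). *There is an FPRAS for the number of common bases of two matroids given by independence oracles.*

**THEOREM 2.2** (Anari, Liu, Oveis Gharan and Vinzant 2019). *The bases of a matroid can be sampled almost uniformly in polynomial time. For every partition of the bases into two classes, the number of pairs of bases that lie in different classes and differ by one exchange is at least the size of the smaller class.*

**THEOREM 2.3** (Feder and Mihail 1992; Lyons 2003). *A uniformly random basis $B$ of a regular matroid is negatively associated. That is, if $\mathcal U$ is an increasing event determined by $B\cap K$ and $\mathcal W$ is an increasing event determined by $B\setminus K$, then $\Pr(\mathcal U\cap\mathcal W)\le\Pr(\mathcal U)\Pr(\mathcal W)$.*

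**THEOREM 2.4** (Brändén and Huh 2020). *The basis generating polynomial of a matroid is Lorentzian. The Lorentzian polynomials, together with zero, are closed under taking derivatives in nonnegative directions and under setting variables to zero. The Hessian of a Lorentzian quadratic has at most one positive eigenvalue.*

A *dependency* is a vector $c\in\ker A$. For a basis $B$ and $x\notin B$, let $c^{B,x}$ be the dependency supported in $B+x$ whose $x$-coordinate is $1$. Its support is the fundamental circuit $C(B,x)$. A dependency is determined by its coordinates outside $B$, so every dependency $c$ satisfies

$$c=\sum_{x\notin B}c_x\,c^{B,x}. \tag{1}$$

The *residual vector* of $x$ with respect to $B$ is $u^B_x=Vc^{B,x}$.

**PROPOSITION 2.5.** *Let $I+e$ and $I+f$ be distinct bases, and let $c$ be a nonzero dependency supported in $I+e+f$. If exactly one of the two bases is bad, then $\det(V_I,Vc)\neq0$. If $\det(V_I,Vc)\ne0$, then at least one of them is bad.*

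PROOF. Put $\rho(B)=\det V_B/\det A_B$. Since $Ac=0$, we have $c_e\det(A_I,a_e)=-c_f\det(A_I,a_f)$. This common value $\gamma$ is nonzero, and $\det(V_I,Vc)=\gamma\,(\rho(I+e)-\rho(I+f))$. $\square$

For $u\in\mathbb F^d$ and distinct $x,y\in E$ define

$$
\begin{aligned}
t(u,y)&=\#\{I:\ y\notin I,\ I+y\in\mathcal B,\ \det(V_I,u)\ne0\},\\
m(x,y)&=\#\{I:\ x,y\notin I,\ I+x\in\mathcal B,\ \det(V_I,v_y)\ne0\},\\
\pi(x,y)&=\beta^{-1}\,\#\{I:\ x,y\notin I,\ I+x\in\mathcal B,\ I+y\in\mathcal B\},
\end{aligned}
$$

and put $\pi(x,x)=1$. For $x\neq y$, the number $\pi(x,y)$ is the probability that a uniformly random basis $B$ has $x\notin B$ and $y\in C(B,x)$. We write $t_{\mathcal F}$ and $m_{\mathcal F}$ for the first two counts with $\mathcal B$ replaced by a face $\mathcal F$.

The quantity that the algorithm estimates is

$$L(B_0)=\sum_{x\notin B_0}\ \sum_{y\in E}\pi(x,y)\,t(u^{B_0}_x,y),\qquad B_0\in\mathcal B. \tag{2}$$

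The next lemma resembles the inequalities for near-perfect matchings of Bezáková, Štefankovič, Vazirani and Vigoda (2008). Extracting common bases by differentiation, as its proof does, is a device used by Anari, Oveis Gharan and Vinzant (2018).

**LEMMA 2.6.** *Let $\mathcal F=\mathcal B(S,R)$, let $x,f\notin S\cup R$ be distinct, and let $u\in\mathbb F^d$. Then*

$$t_{\mathcal F}(u,f)\,m_{\mathcal F}(x,f)\le2\,|\mathcal F|\;t_{\mathcal F}(u,x).$$

PROOF. First let $\sum_{i<j}q_{ij}z_iz_j$ be a Lorentzian quadratic in four variables. Put $\alpha_1=q_{12}q_{34}$, $\alpha_2=q_{13}q_{24}$ and $\alpha_3=q_{14}q_{23}$. The Hessian has trace zero and at most one positive eigenvalue, so its determinant

$$\alpha_1^2-2\alpha_1(\alpha_2+\alpha_3)+(\alpha_2-\alpha_3)^2$$

is nonpositive. Hence

$$\alpha_1\le2\alpha_2+2\alpha_3. \tag{3}$$

Let $N^+$ be the matroid of the columns of $V$ together with one new element $u$. We may assume that it has rank $d$, since otherwise the left side of the lemma is zero. Put $G=E-x-f$. For $X\subseteq\{f,x\}$ and $Y\subseteq\{u,f,x\}$, let $[X|Y]$ be the number of sets $J\subseteq G$ such that $J\cup X\in\mathcal F$ and $J\cup Y$ is a basis of $N^+$.

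Take the basis generating polynomial of $M\oplus(N^+)^*$, with variables $\xi_e$ for the first summand and $\eta_e$ for the second. For each $e\in G$, apply $\partial_{\xi_e}$ if $e\in S$, apply $\partial_{\eta_e}$ if $e\in R$, and apply $\partial_{\xi_e}+\partial_{\eta_e}$ otherwise. Then set $\xi_e=\eta_e=0$ for all $e\in G$. A monomial survives only if it contains exactly one of $\xi_e,\eta_e$ for every $e\in G$. The result is the cubic

$$\sum_{X,Y}[X|Y]\ \prod_{e\in X}\xi_e\prod_{e\in\{u,f,x\}\setminus Y}\eta_e ,$$

which is Lorentzian or zero by Theorem 2.4. Its derivatives with respect to $\eta_x$ and to $\xi_x$ are multiaffine quadratics in four variables. For these two quadratics, (3) gives

$$
\begin{aligned}
[f|u]\,[x|f]&\le2\,[f|f]\,[x|u]+2\,[\emptyset|\emptyset]\,[fx|uf],\\
[fx|ux]\,[x|f]&\le2\,[fx|fx]\,[x|u]+2\,[x|x]\,[fx|uf].
\end{aligned}
$$

Add the two inequalities. We have $t_{\mathcal F}(u,f)=[f|u]+[fx|ux]$, $t_{\mathcal F}(u,x)=[x|u]+[fx|uf]$ and $m_{\mathcal F}(x,f)=[x|f]$. Each of the sums $[f|f]+[fx|fx]$ and $[\emptyset|\emptyset]+[x|x]$ is at most $|\mathcal F|$. The lemma follows. $\square$

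**3. The upper bound.** We show that the mean of $L(B_0)$ is at most a polynomial multiple of $\nu$. The obstacle is that $V$ may have very many bases that are not bases of $A$, and these can contribute to $t$.

For distinct $e,f$, let $s(e,f)$ be the number of sets $I\subseteq E-e-f$ such that

$$I+f\in\mathcal B,\qquad e\in\operatorname{cl}(I),\qquad \det(V_I,v_e)\ne0.$$

This number can be large even when $\nu=0$. The next lemma says that it is large only if $e$ and $f$ are rarely exchangeable.

**LEMMA 3.1.** *For distinct $e,f\in E$ we have $\pi(f,e)\,s(e,f)\le3n^2\nu$.*

PROOF. For each $I$ counted by $s(e,f)$, the set $I+e$ contains a unique circuit $C$, with $e\in C$ and $f\notin C$. Let $s_C$ be the number of sets $I$ that give the circuit $C$. Fix $C$, and let $\beta_C>0$ be the number of bases containing $C-e$. Then $s_C\le\beta_C$. Let $u=Vc$, where $c$ is a dependency with support $C$. Every $I$ counted by $s_C$ satisfies $\det(V_I,u)=c_e\det(V_I,v_e)\ne0$.

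Let $B$ be a uniformly random basis. If $f\notin B$ and $e\in C(B,f)$, then $f\notin\operatorname{cl}(B-e)$, and so $f\notin\operatorname{cl}(B\setminus C)$. The events $C-e\subseteq B$ and $f\in\operatorname{cl}(B\setminus C)$ are increasing and depend on disjoint sets of elements. Theorem 2.3 therefore gives

$$\pi(f,e)\le\Pr\big(f\notin\operatorname{cl}(B\setminus C)\big)\le\Pr\big(f\notin\operatorname{cl}(B\setminus C)\ \big|\ C-e\subseteq B\big).$$

For $x\in C-e$, let $r_{C,x}$ be the number of bases $B\supseteq C-e$ with $f\notin B$ and $x\in C(B,f)$. If $B\supseteq C-e$ and $f\notin\operatorname{cl}(B\setminus C)$, then $f\notin B$ and $C(B,f)$ meets $C-e$. Hence

$$\pi(f,e)\,\beta_C\le\sum_{x\in C-e}r_{C,x}. \tag{4}$$

Fix $x\in C-e$ and consider the face $\mathcal F=\mathcal B(C-e-x,\{e\})$. Exactly $\beta_C$ of its bases contain $x$. Since $C-e$ is independent, every other basis of $\mathcal F$ can be turned into one of these by exchanging $x$ for an element outside $C-e$. Each basis arises in this way at most $n-1$ times, so $|\mathcal F|\le n\beta_C$.

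Let $r'_{C,x}$ be the number of bases $B$ counted by $r_{C,x}$ for which $B-x+f$ is bad. For each of the others, $B-x$ is counted by $m_{\mathcal F}(x,f)$. Also $s_C\le t_{\mathcal F}(u,f)$. Writing $k_{C,x}=t_{\mathcal F}(u,x)$, we obtain from Lemma 2.6 that

$$s_C\,(r_{C,x}-r'_{C,x})\le2n\beta_C\,k_{C,x}.$$

Together with (4) and $s_C\le\beta_C$, this gives

$$\pi(f,e)\,s_C\le\sum_{x\in C-e}\big(2n\,k_{C,x}+r'_{C,x}\big). \tag{5}$$

It remains to sum over $C$ with $x$ fixed. If $J$ is counted by $k_{C,x}$, then the basis $J+x$ contains $C-e$. Thus $J+e$ is also a basis, and $C$ is the unique circuit in $J+x+e$. By Proposition 2.5, one of $J+x$ and $J+e$ is bad. That bad basis determines $J$, and hence $C$. So $\sum_Ck_{C,x}\le\nu$.

Similarly, if $B$ is counted by $r'_{C,x}$, then the bad basis $B-x+f$ determines $B$ and $C=C(B,e)$. So $\sum_Cr'_{C,x}\le\nu$. Summing (5) over $C$ now gives $\pi(f,e)\,s(e,f)\le n(2n+1)\nu\le3n^2\nu$. $\square$

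**THEOREM 3.2.** *If $B_0$ is a uniformly random basis, then $\mathbb E\,L(B_0)\le9n^5\nu$.*

PROOF. Let $f\notin B_0$, let $c=c^{B_0,f}$, and let $I$ be counted by $t(u^{B_0}_f,f)$. Then

$$\sum_ec_e\det(V_I,v_e)\ne0=\sum_ec_e\det(A_I,a_e).$$

So some $e\in C(B_0,f)$ has $\det(V_I,v_e)\ne\det(A_I,a_e)$, and necessarily $e\notin I$. If $\det(A_I,a_e)\ne0$, then $I+e$ is a bad basis, and at most $n\nu$ sets $I$ extend to a bad basis. Otherwise $e\ne f$, and $I$ is counted by $s(e,f)$. Averaging over $B_0$ and using Lemma 3.1, we get

$$\frac1\beta\sum_{B_0\not\ni f}t(u^{B_0}_f,f)\le n\nu+\sum_{e\ne f}\pi(f,e)\,s(e,f)\le4n^3\nu. \tag{6}$$

Now let $x\neq y$. If $I+x$ and $I+y$ are both bases, then either $I+y$ is bad or $I$ is counted by $m(x,y)$. Thus $\beta\pi(x,y)\le m(x,y)+\nu$. Lemma 2.6 with $\mathcal F=\mathcal B$, and the bound $t(u,y)\le\beta$, give

$$\pi(x,y)\,t(u,y)\le2\,t(u,x)+\nu$$

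for every $u$. This inequality also holds for $y=x$. Substituting it into (2) and applying (6), we obtain $\mathbb E\,L(B_0)\le n^2(8n^3\nu+\nu)\le9n^5\nu$. $\square$

**4. The lower bound.** The bound in the other direction holds for every choice of $B_0$. We need only exclude the case in which nearly all bases are bad.

**THEOREM 4.1.** *If $\nu\le7\beta/8$, then $L(B_0)\ge\nu/(16n^{11})$ for every basis $B_0$.*

PROOF. Write $u_x=u_x^{B_0}$ for $x\notin B_0$. If $B$ is good, then $V_B$ is nonsingular, so $u_x$ has a unique expansion in the columns of $V_B$. The support of this expansion is

$$Z(B,x)=\{y\in B:\det(V_{B-y},u_x)\ne0\}.$$

Call $(B,x)$ a *contact* if $B$ is good, $x\notin B_0$, and some fundamental circuit of $B$ contains $x$ and meets $Z(B,x)$. We estimate the number of contacts from below and from above.

*There are many contacts.* Suppose that $B=I+f$ is good and $I+e$ is bad, and let $c=c^{B,e}$. By Proposition 2.5, $\det(V_I,Vc)\ne0$. By (1), applied to $B_0$, we have $Vc=\sum_{x\notin B_0}c_xu_x$. So some $x\in C(B,e)\setminus B_0$ has $\det(V_I,u_x)\ne0$. Then $f\in C(B,e)\cap Z(B,x)$, and $(B,x)$ is a contact.

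By Theorem 2.2, there are at least $\min(\nu,\beta-\nu)\ge\nu/7$ such pairs of a good and a bad basis. A basis belongs to at most $d(n-d)\le n^2/4$ of them. Hence

$$\#\{\text{contacts}\}\ge\frac{\nu}{2n^2}. \tag{7}$$

*Contacts are controlled by $L$.* For each contact $(B,x)$, choose $y\in Z(B,x)$ with $\pi(x,y)$ as large as possible. Let $\kappa(x,y)$ be the number of contacts with given $x$ and $y$, and put $\delta=1/(4n^9)$. We claim that

$$\kappa(x,y)\le\delta^{-1}\pi(x,y)\,t(u_x,y)+n^5\delta\nu. \tag{8}$$

We always have $\kappa(x,y)\le t(u_x,y)$, which proves (8) when $\pi(x,y)\ge\delta$. So assume $\pi(x,y)<\delta$, and let

$$K=\{z\in E:\pi(x,z)\le\pi(x,y)\}.$$

Then $x\notin K$. Define two families of bases:

- $\mathcal U$ consists of the bases $B$ such that $y\in B$ and $u_x=\sum_{z\in B\cap K}\lambda_zv_z$ for some coefficients with $\lambda_y\ne0$.
- $\mathcal W$ consists of the bases $B$ for which there is an independent set $P\subseteq E\setminus K$ with $|P\setminus B|\le1$ and $x\in\operatorname{cl}(P\cup K)\setminus\operatorname{cl}(P)$.

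The first is an increasing event determined by $B\cap K$. The second is an increasing event determined by $B\setminus K$.

Let $(B,x)$ be counted by $\kappa(x,y)$. The choice of $y$ gives $Z(B,x)\subseteq K$, so $B\in\mathcal U$. Let $C$ be a fundamental circuit of $B$ that contains $x$ and meets $Z(B,x)$, and put $P=(C\setminus K)-x$. Since $C$ meets $K$, the set $P+x$ is a proper subset of $C$ and is therefore independent. Moreover $C-x\subseteq P\cup K$ and $|P\setminus B|\le1$. So $B\in\mathcal W$, and we conclude that $\kappa(x,y)\le|\mathcal U\cap\mathcal W|$.

A good basis $B\in\mathcal U$ has $y\in Z(B,x)$. Hence $|\mathcal U|\le t(u_x,y)+\nu$.

To bound $|\mathcal W|$, take $B\in\mathcal W$ with its set $P$, and extend $P+x$ to a basis $B'\subseteq(B\cup P)+x$. Then $|B'\setminus B|\le2$. The hyperplane $\operatorname{cl}(B'-x)$ contains $P$ but not $x$. As $x\in\operatorname{cl}(P\cup K)$, this hyperplane misses some $z\in K$, and $B'-x+z$ is a basis. So the number of possible $B'$ is at most

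$$\sum_{z\in K}\beta\pi(x,z)\le n\beta\pi(x,y).$$

At most $n^4$ bases lie within two exchanges of a given $B'$. Therefore $|\mathcal W|\le n^5\beta\pi(x,y)$.

Theorem 2.3 now gives

$$\kappa(x,y)\le\frac{|\mathcal U|\,|\mathcal W|}{\beta}\le n^5\pi(x,y)\big(t(u_x,y)+\nu\big),$$

which implies (8). Summing (8) over at most $n^2$ pairs $(x,y)$ and comparing with (7), we find

$$\frac{\nu}{2n^2}\le4n^9L(B_0)+\frac{\nu}{4n^2}.$$

This is the stated bound. $\square$

**5. The approximation scheme.** Every factor in (2) can be estimated by Theorem 2.1. Indeed, $t(u,y)$ counts the common bases of $M/y$ and the matroid of the vectors $v_e$, $e\ne y$, taken modulo $u$. For $x\ne y$, the number $\beta\pi(x,y)$ counts the common bases of $M/x\setminus y$ and $M/y\setminus x$. In both cases the count is zero unless both matroids have rank $d-1$. The number $\beta$ counts the common bases of $M$ with itself. Since (2) has at most $n^2$ terms, all nonnegative, there is an FPRAS for $L(B_0)$.

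**Algorithm 1.**

- *Sampling.* Draw a basis $B_0$ from a distribution within total variation distance $1/100$ of the uniform one.
- *Estimation.* Put $X=\beta$ if $B_0$ is bad, and $X=L(B_0)$ if $B_0$ is good. Output an estimate of $X$ that is within a factor $2$ with probability at least $99/100$.

To improve the resulting approximation we use a theorem of Sinclair and Jerrum (1989). It states that if a randomized polynomial time algorithm counts the solutions of a self-reducible relation within a polynomial factor, with probability at least $3/4$, then the relation has an FPRAS.

**THEOREM 5.1.** *Let $\mathbb F$ be $\mathbb Q$ or a fixed finite field. There is an FPRAS that, given $d\times n$ matrices $A,V$ over $\mathbb F$ such that $A$ has rank $d$ and represents a regular matroid, approximates the number of column bases $B$ of $A$ with $\det V_B\ne\det A_B$.*

PROOF. Suppose first that $B_0$ is exactly uniform. By Theorem 3.2, $\mathbb E X\le\nu+9n^5\nu\le10n^5\nu$. So $X\le160n^5\nu$ with probability at least $15/16$. In particular, $X$ is always zero if $\nu=0$.

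If $\nu\le7\beta/8$, then $X\ge\nu/(16n^{11})$ always, by Theorem 4.1 and because $\beta\ge\nu$. If $\nu>7\beta/8$, then $X=\beta\ge\nu$ with probability at least $7/8$. Allowing for the errors of the two steps, Algorithm 1 approximates $\nu$ within a factor $320n^{11}$ with probability at least $13/16-2/100>3/4$.

Now consider the relation whose instances are $(A,V,S,R)$ and whose solutions are the bad bases in $\mathcal B(S,R)$. It is self-reducible, by placing the next undecided element in $S$ or in $R$. We check that each instance can be approximated within a polynomial factor.

The cases where the face is empty or $|S|=d$ are immediate. If the columns of $V_S$ are dependent, then every basis of the face is bad, and Theorem 2.1 applies. Otherwise, multiply $A$ and $V$ on the left by two matrices of determinant one, so that in both the columns indexed by $S$ become the first $|S|$ unit vectors. This is possible because $|S|<d$. Delete the first $|S|$ rows and the columns indexed by $S\cup R$.

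The new first matrix has full row rank and represents the regular matroid $M/S\setminus R$. For each basis of the face, the two determinants have changed by the same sign. So the bad bases of the new pair correspond to those of the face, and Algorithm 1 applies. The theorem of Sinclair and Jerrum completes the proof. $\square$

**COROLLARY 5.2.** *Each of the following numbers has an FPRAS.*

1. *The number of bases of a regular matroid that are not bases of a binary matroid of the same rank on the same set, both given by binary matrices.*
2. *For $d$ colours in $\mathbb F^d$ and a given $\alpha\in\mathbb F$, the number of colourful sets with $\det(s_1,\dots,s_d)\ne\alpha$.*
3. *For $d$ colours in $\mathbb F_2^d$, the number of linearly dependent colourful sets.*

PROOF. Over $\mathbb F_2$, a basis $B$ of $A$ is bad exactly when $V_B$ is singular. This gives (1).

For (2), let $E$ be the disjoint union of the colours, ordered by colour, and let $V$ consist of the given vectors. If $\alpha\ne0$, put $a_e=\alpha\mathbf e_1$ for $e\in S_1$, and $a_e=\mathbf e_i$ for $e\in S_i$ with $i\ge2$. Then $M$ is a partition matroid, its bases are the colourful sets, and $\det A_B=\alpha$ for each of them. The case $\alpha=0$ is Theorem 2.1.

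Finally, (3) is (2) with $\mathbb F=\mathbb F_2$ and $\alpha=1$. $\square$

Part (3) approximates, with small relative error, the probability that a square matrix over $\mathbb F_2$ is singular when its rows are drawn independently and uniformly from given lists.

**6. The hierarchy for regular and binary matroids.** In this section all matroids are given by binary matrices. The first statement is an algorithmic form of the description by Lucas (1975) of weak maps between binary matroids. We include a short proof.

**PROPOSITION 6.1.** *For binary matroids and $w=(1,1)$, decision and search take deterministic polynomial time.*

PROOF. Let $M,N$ be the two matroids, and let $B_0$ be a basis of $M$. We may assume that it is a basis of $N$. Write the two matrices as $[I\,|\,X]$ and $[I\,|\,Y]$, with rows indexed by $B_0$. If $X_{yx}=1$ and $Y_{yx}=0$, then $B_0-y+x$ is a $w$-set. So assume that $X\le Y$ entrywise.

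Form a digraph on the ground set, with an arc $y\to x$ when $X_{yx}=1$ and an arc $x\to y$ when $Y_{yx}=1$. Every arc without a reverse then points into $B_0$. Call such arcs *one-way*. For a set $W$ with half of its elements in $B_0$, the set $B_0\triangle W$ is a basis of $M$ exactly when the submatrix $X[W]$ is nonsingular. The same holds for $N$ and $Y[W]$.

Suppose that no one-way arc lies on a directed cycle. With respect to the strong components, $X$ is then block diagonal, and $Y$ is block triangular with the same diagonal blocks. If $X[W]$ is nonsingular, its diagonal blocks are square and nonsingular, so $Y[W]$ is nonsingular too. Hence there is no $w$-set.

Otherwise, find a shortest directed cycle that uses a one-way arc, and let $W$ be its vertex set. The cycle has no chord. A one-way chord would close a shorter cycle, and a two-way chord would split it into two shorter cycles, one of which uses a one-way arc.

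Thus the bipartite graph of $Y[W]$ is a cycle. It has two perfect matchings, so $\det Y[W]=0$. The one-way arcs all lie in the same matching, so the graph of $X[W]$ has exactly one perfect matching, and $\det X[W]=1$. Therefore $B_0\triangle W$ is a $w$-set. $\square$

**PROPOSITION 6.2.** *For binary matroids and fixed $w=(0,k)$, decision and search take polynomial time, and counting has an FPRAS.*

PROOF. If $n\le d+1$ or $d+2\le4^k$, enumerate all $d$-sets. Otherwise, let $T$ be any set of $d+2$ elements. For each of the $k$ matrices, choose two linearly independent kernel vectors supported in $T$. Their coordinates label each element of $T$ by a vector in $\mathbb F_2^{2k}$, so two elements $e,f$ receive the same label. For each matrix, some nonzero combination of its two kernel vectors vanishes at both $e$ and $f$. Hence $T-e-f$ is a $w$-set.

Since every $(d+2)$-set contains a $w$-set, the $w$-sets form a fraction at least $\binom{d+2}{2}^{-1}$ of all $d$-sets. Uniform sampling therefore gives an FPRAS. $\square$

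The hardness proof uses two read-once branching programs that read their variables in different orders, an idea going back to Fortune, Hopcroft and Schmidt (1978).

**PROPOSITION 6.3.** *For graphic matroids, decision is $\mathcal{NP}$-complete for each $w\in\{(1,2),(2,1),(3,0)\}$.*

PROOF. Membership in $\mathcal{NP}$ is clear. Let $E=\{1,\dots,d\}\times\{0,1\}$, and let $P$ be the graphic matroid of a path whose $i$th edge is doubled into $(i,0)$ and $(i,1)$. The bases of $P$ are the truth assignments to variables $z_1,\dots,z_d$.

Let $\varphi$ be a formula built from literals by $\wedge$ and $\vee$, in which every $z_i$ occurs exactly once. Evaluate $\varphi$ from left to right, leaving each subformula as soon as its value is known. What happens after reading $z_i=b$ depends only on $(i,b)$: either a later variable is read, or the evaluation ends with *true* or *false*. This defines an acyclic digraph on the $d$ variables and two terminals, with arcs labelled by $E$. Identify the terminal *true* with the first variable read, and let $N(\varphi)$ be the graphic matroid of the resulting graph on $d+1$ vertices.

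An assignment selects one outgoing arc at every vertex other than *false*. It is therefore a spanning tree exactly when it contains no directed cycle. Every directed cycle passes through the identified vertex, so this happens exactly when $\varphi$ is false. As $\varphi$ is not constant, $N(\varphi)$ has rank $d$. By De Morgan's laws, the construction also applies to $\neg\varphi$.

Now take an instance of satisfiability with nonempty clauses, in which every variable occurs with both signs. Introduce a variable $z_o$ for each occurrence $o$ of a literal, and put

$$\varphi_1=\bigwedge_{\text{clauses }Q}\ \bigvee_{o\in Q}z_o,\qquad
\varphi_2=\bigwedge_{\text{variables }p}\Big(\bigwedge_{o\text{ of }p}\neg z_o\ \vee\bigwedge_{o\text{ of }\neg p}\neg z_o\Big).$$

The instance is satisfiable exactly when $\varphi_1\wedge\varphi_2$ is. The assignments satisfying both formulas are the $w$-sets of

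- $P,\ N(\varphi_1),\ N(\varphi_2)$, for $w=(1,2)$;
- $P,\ N(\neg\varphi_1),\ N(\varphi_2)$, for $w=(2,1)$;
- $P,\ N(\neg\varphi_1),\ N(\neg\varphi_2)$, for $w=(3,0)$. $\square$

**THEOREM 6.4.** *Fix $w=(w_1,w_2)$, and restrict the basis-nonbasis problem to regular matroids.*

1. *If $w_1=0$ or $w\in\{(1,0),(2,0),(1,1)\}$, then decision and search take polynomial time, and counting has an FPRAS.*
2. *For every other $w$, decision is $\mathcal{NP}$-complete, even for graphic matroids.*

*The same holds for binary matroids, except that the FPRAS for $w=(1,1)$ requires the first matroid to be regular.*

PROOF. For $w_1=0$, use Proposition 6.2. For $(1,0)$ and $(2,0)$, use matroid intersection (Edmonds 1970) and Theorem 2.1. For $(1,1)$, use Proposition 6.1 and Corollary 5.2. Every other level is obtained from one in Proposition 6.3 by repeating matroids of the same kind, which does not change the $w$-sets. $\square$

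**7. Discussion.** Regularity was used twice, in (4) and in the bound on $|\mathcal U\cap\mathcal W|$. Binary matroids need not be negatively associated, so a positive answer to Question 1.1 by this method would need substitutes for both steps. We have treated only the uniform distribution on bases, and have not tried to optimize the exponents.

Over $\mathbb F_2$, a determinant different from $1$ is zero, and this is why Theorem 5.1 counts dependent sets there. Over a larger finite field it does not, and even deciding whether a dependent colourful set exists contains a well-known problem. Let $g$ generate $\mathbb F_q^*$. Given a digraph on $\{1,\dots,d\}$, let the $i$th colour consist of $\mathbf e_i$ and the vectors $\mathbf e_i-g\mathbf e_j$ for the arcs $(i,j)$. A colourful set selects at most one arc leaving each vertex, and its determinant is $\prod(1-g^{|C|})$, taken over the directed cycles $C$ so formed. A dependent colourful set thus exists exactly when the digraph has a directed cycle of length divisible by $q-1$.

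For $q=3$ this is the even cycle problem, solved by Robertson, Seymour and Thomas (1999) and by McCuaig (2004). For $q\ge4$ its complexity is, as far as we know, open (see Arkin, Papadimitriou and Yannakakis 1991). We do not know the complexity of the colourful decision problem, with $d$ colours in $\mathbb F_q^d$, for any fixed $q\ge3$.
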